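# DISCRETE PROBABILITY MEASURES WITH A REGULARITY INDEX ALONG A SUBSPACE

Claude

*Autonomous unpublished manuscript*

Berlinet and Servien [5] showed that the regularity index of a measure can be estimated without absolute continuity, and gave an example with a discrete part at one point. We determine how far such examples can go along a subspace. Let $1\le k<d$, $\alpha>0$ and $0<q<1$. A discrete probability measure on $\mathbb R^d$ whose masses satisfy $\sum p_i^q<\infty$ can have positive density and index $\alpha$ at almost every point of a $k$-dimensional flat ball if and only if $q>(k+\alpha)/(d+\alpha)$. It can have them at every point of the ball if and only if $q>(k+\beta)/(d+\beta)$, where $\beta=\alpha+k\alpha/(2(d+\alpha+1))$. The second lower bound comes from an inequality for the probability of a tie, which does not require the measure to be discrete.

*Keywords:* regularity index, small ball probability, discrete measure, irregularities of distribution

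*Classification:* 62G05, 11K38, 28A15

## 1. INTRODUCTION

This paper deals with the small ball probabilities of discrete distributions. The regularity index of Beirlant, Berlinet and Biau [3] measures how fast a normalized small ball probability approaches its limit. Berlinet and Servien [5] proved that an empirical estimator of the index is consistent, for suitable bandwidths, wherever the index exists. Their theorems therefore cover measures with atoms. In their example, however, the atoms accumulate at a single point, and the index there comes from an absolutely continuous component.

We ask how coarse a purely atomic measure can be if it has positive density and a given index along a $k$-dimensional subspace. Coarseness is measured by the summability of powers of the masses, which governs the number of distinct values in a sample. An obvious constraint is that no single atom may exceed the second order term of the expansion. We show that this gives the exact critical exponent when the index is required almost everywhere on a ball of the subspace. When it is required everywhere on the ball, the atoms obey a stronger, collective constraint. Our main result gives the exact critical exponent in that case.

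Section 2 fixes the notation and reviews earlier work. The theorems are stated in Section 3. The lower bounds are proved in Section 4, and Section 5 constructs examples that match them.

## 2. NOTATION AND FORMER RESULTS

Let $\mu$ be a probability measure on $\mathbb R^d$. The open Euclidean ball $B_\delta(x)$ has volume $V_d\delta^d$. Following [3], $\mu$ has regularity index $\alpha_x>0$ at $x$ if, for some $C_x\neq0$,

$$\frac{\mu(B_\delta(x))}{V_d\delta^d}=\ell(x)+C_x\delta^{\alpha_x}+o(\delta^{\alpha_x})\quad\text{as }\delta\downarrow0. \tag{1}$$

We call $\ell(x)$ the density at $x$. Our lower bounds need only a weaker property, a case of the $\rho$-regularity of Berlinet and Levallois [4]. Let $R_\alpha$ be the set of points at which the left side of (1) equals $\ell(x)+O(\delta^\alpha)$ with $0<\ell(x)<\infty$. It contains every point with positive density and index at least $\alpha$.

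The set $R_\alpha$ is the union over $M\in\mathbb N$ of the sets $R_{\alpha,M}$ of points $x$ such that, for some $\ell(x)\in[1/M,M]$,

$$|\mu(B_\delta(x))-\ell(x)V_d\delta^d|\le M\delta^{d+\alpha}\quad\text{for all }\delta>0. \tag{2}$$

Each $R_{\alpha,M}$ is closed, because

$$B_{\delta-|x-x'|}(x')\subset B_\delta(x)\subset B_{\delta+|x-x'|}(x'). \tag{3}$$

The measure $\mu$ is discrete if it is carried by a countable set. For $0<q<1$ put

$$S_q(\mu)=\sum_a\mu(\{a\})^q.$$

A discrete measure has density zero almost everywhere, so its set $R_\alpha$ is Lebesgue null. We therefore consider a subspace $L=\mathbb R^k\times\{0\}$ with $0\le k\le d-1$, identified with $\mathbb R^k$. Its closed unit ball is $U$. Points of $\mathbb R^d$ are written $z=(u,y)\in\mathbb R^k\times\mathbb R^{d-k}$, and $\mathcal H^k$ is Hausdorff measure. The letters $c,C$ denote positive constants that do not depend on the scale or on the point considered.

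The discrete part of the example in [5, Section 5.2] has mass $1/(i(i+1))$ at $1/i$. For this measure $0\in R_1$, and $S_q$ is finite exactly when $q>1/2$. We know of no earlier result relating the index to the summability of the masses.

The closest results belong to the theory of irregularities of distribution. With $N$ equal atoms, the uniform measure on an $n$-dimensional cube can be approximated on all half-spaces with error of order $N^{-1/2-1/(2n)}$, and no better (Alexander [1], Matoušek [13]). The same exponent holds for balls [2, 14], and Brandolini, Colzani and Travaglini [7] treat more general measures. Anisotropic lower bounds, based on the positivity argument of Cassels and Montgomery [14], were obtained by Brandolini and Travaglini [8] and by Bilyk and Mastrianni [6]. If the error on half-spaces is only averaged in $L^1$ over directions, lattices do much better (Chen and Travaglini [9], after Beck and Chen in the plane).

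These results do not settle our problem, in which the centres lie on $L$ and the tolerance depends on the radius. Balls centred on $L$ can be lifted to half-spaces of $\mathbb R^{k+1}$. Applying the optimal half-space bound to a cell of size $r$ at distance $r$ from $L$ would then use $r^{-\alpha-k\alpha/(k+2)}$ atoms. The correct exponent turns out to be strictly smaller when $k\ge1$.

## 3. THE TWO CRITICAL EXPONENTS

Fix $\alpha>0$ and set

$$\gamma=d+\alpha+1,\qquad \beta=\alpha+\frac{k\alpha}{2\gamma},\qquad q_0=\frac{k+\alpha}{d+\alpha},\qquad q_1=\frac{k+\beta}{d+\beta}.$$

**Theorem 3.1. (Index at every point)** Let $1\le k\le d-1$.

(i) If $\mu$ is discrete and $R_\alpha\cap L$ is not meagre in $L$, in particular if $U\subset R_\alpha$, then $S_{q_1}(\mu)=\infty$.

(ii) There is a discrete probability measure $\mu$, with $S_q(\mu)<\infty$ for all $q>q_1$, which has positive density and index $\alpha$ at every point of $U$.

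**Theorem 3.2. (Index at almost every point)** Let $0\le k\le d-1$.

(i) If $\mu$ is discrete and $\mathcal H^k(R_\alpha)>0$, then $S_{q_0}(\mu)=\infty$.

(ii) There is a discrete probability measure $\mu$, with $S_q(\mu)<\infty$ for all $q>q_0$, which has positive density and index $\alpha$ at $\mathcal H^k$-almost every point of $U$.

Thus, for discrete measures with $S_q<\infty$ and $q_0<q\le q_1$, the regular points can have full measure in $U$ but always form a meagre subset of $L$. For index 2 along a segment in the plane, $q_0=3/4$ and $q_1=16/21$. The case $k=0$, $d=1$ shows that the discrete measure of [5] is extremal: no placement of its masses on the line gives a point of $R_\alpha$ with $\alpha>1$.

Theorem 3.1 (i) follows from an inequality for the tubes $T_r=\{|u|\le1/4,\ |y|\le r\}$.

**Theorem 3.3. (Probability of a tie)** Let $1\le k\le d-1$, and let $\mu$ be any probability measure with $U\subset R_{\alpha,M}$. If $X_1,X_2$ are independent with distribution $\mu$, then for $0<r\le1/2$,

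$$\mathbb P(X_1=X_2\in T_r)=\sum_{a\in T_r}\mu(\{a\})^2\le C\,r^{2d-k+\beta}\ln(1/r),$$

where $C$ depends only on $d,\alpha,M$. The exponent of $r$ cannot be increased.

**Corollary 3.4.** Let $Q_n$ be the number of distinct values among $n$ independent observations from $\mu$. Under the assumptions of Theorem 3.1 (i),

$$\mathbb E\,Q_n\ge c\,n^{q_1}(\ln n)^{q_1-1}\quad\text{for large }n.$$

For the measure of Theorem 3.1 (ii), $\mathbb E\,Q_n=n^{q_1+o(1)}$.

## 4. PROOFS

We begin with Theorem 3.3, in which we may assume that $r$ is small. Put

$$\eta=r^\alpha,\qquad H=\eta^{-1/\gamma},\qquad \Lambda=\eta^{-1}H^{-k/2}.$$

Then $3\le H\le1/r$ and $H^k\Lambda=r^{-\beta}$. We work with the rescaled measure $\nu(A)=r^{-d}\mu(rA)$ and with the norms

$$\|g\|_t^2=r^k\int_{x\in\mathbb R^k,\ |x|\le t/r}|g(x)|^2\,dx.$$

The symbol $\varepsilon_r$ denotes any quantity which is $O(r^N)$ for every $N$, uniformly in the other variables.

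For $x\in L$ with $|x|\le1/r$, inequality (2) gives

$$\nu(B_{\sqrt w}(x))=\ell(rx)V_dw^{d/2}+h_x(w),\qquad |h_x(w)|\le M\eta\,w^{(d+\alpha)/2}.$$

For $\operatorname{Re}\zeta>0$ define

$$G(x,\zeta)=\int e^{-\zeta|z-x|^2}d\nu(z),\qquad E(x,\zeta)=\int_0^\infty e^{-\zeta w}h_x(w)\,dw,$$

the first for all $x\in L$ and the second for $|x|\le 1/r$. Integration by parts yields

$$G(x,\zeta)=\ell(rx)(\pi/\zeta)^{d/2}+\zeta E(x,\zeta),\qquad |x|\le1/r. \tag{4}$$

By Plancherel's theorem, for every $a>0$,

$$\int_{\mathbb R}\|E(\cdot,a+i\tau)\|_1^2\,d\tau\le C\eta^2\int_0^\infty w^{d+\alpha}e^{-2aw}dw\le C\eta^2a^{-\gamma}. \tag{5}$$

For $\operatorname{Re}\omega>0$ let $g_\omega(x)=(\pi\omega)^{-k/2}e^{-|x|^2/\omega}$ on $\mathbb R^k$. Its Fourier transform is $e^{-\omega|\xi|^2/4}$. Hence $g_\omega*g_{\omega'}=g_{\omega+\omega'}$, and convolution with $g_\omega$ is a contraction of $L^2(\mathbb R^k)$. For $s>0$ and $\operatorname{Re}\zeta\ge0$ put

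$$P_s(x,\zeta)=\int g_s(x-u)\,e^{-\zeta|y|^2}d\nu(u,y).$$

We have the crude bounds $|G|\le r^{-d}$ and $|P_s|\le s^{-k/2}r^{-d}$.

The first lemma bounds the atoms in terms of $P_s$. It is a positivity argument of Cassels–Montgomery type, with a width $s$ that depends on the frequency.

**Lemma 4.1.** Let $s(\tau)=4/(H^2+\tau^2)$ and

$$J=\int_{\mathbb R}s(\tau)^{k/2}\,\|P_{s(\tau)}(\cdot,1+i\tau)\|_{3/4}^2\,e^{-\tau^2/\Lambda^2}d\tau.$$

Then

$$\Lambda\,r^{k-2d}\sum_{a\in T_r}\mu(\{a\})^2\le CJ+\varepsilon_r.$$

*Proof of Lemma 4.1.* Write $s=s(\tau)$ and $A=1/s-1$, so that $1\le A\le1/s$. For $x_0\in L$ let $d\tilde\nu=e^{-|z-x_0|^2}d\nu$.

Suppose first that $x_0=0$. With $x'=Ax/(A+1)$ we have

$$A|u-x|^2+|u|^2=|u-x'|^2/s+(1+1/A)|x'|^2,$$

and therefore

$$\int e^{-A|u-x|^2-i\tau|y|^2}d\tilde\nu=(\pi s)^{k/2}e^{-(1+1/A)|x'|^2}P_s(x',1+i\tau).$$

Take squared moduli and integrate in $x$. After a translation we obtain, for every $x_0$,

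$$\iint e^{-A|u-u'|^2/2-i\tau(|y|^2-|y'|^2)}d\tilde\nu(z)\,d\tilde\nu(z')\le Cs^{k/2}\int e^{-2|x-x_0|^2}|P_s(x,1+i\tau)|^2dx.$$

Now integrate against $e^{-\tau^2/\Lambda^2}d\tau$. Since $A=H^2/4-1+\tau^2/4$, the kernel on the left becomes the Fourier transform of a centred Gaussian in $\tau$. It is therefore positive, and it equals $\sqrt\pi\Lambda$ when $z=z'$. Keeping only the diagonal gives

$$\Lambda\sum_a\nu(\{a\})^2e^{-2|a-x_0|^2}\le C\iint s^{k/2}e^{-2|x-x_0|^2}|P_s(x,1+i\tau)|^2e^{-\tau^2/\Lambda^2}dx\,d\tau.$$

Multiply by $r^k$ and integrate over $|x_0|\le1/(2r)$. On the left, the integral of $e^{-2|a-x_0|^2}$ is at least $c$ for each $a\in r^{-1}T_r$. On the right, the region $|x|\le3/(4r)$ contributes at most $CJ$. Elsewhere $|x-x_0|\ge1/(4r)$, and the crude bound on $P_s$ gives a contribution $\varepsilon_r$. □

The second lemma bounds $P_s$ in terms of ball measures. Let $\kappa=(d+1)/(2\gamma)$, so that $1/H=r^{1-2\kappa}$.

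**Lemma 4.2.** Suppose that $0<s\le1$, $0<\operatorname{Re}(1/\zeta)\le s/2$ and $\sqrt s\,|\zeta|\ge r^{1-\kappa}$. Then

$$\|P_s(\cdot,\zeta)\|_{3/4}^2\le C|\zeta|^k\left(|\zeta|^{-d}+|\zeta|^2\|E(\cdot,\zeta)\|_1^2+s^{-k}\varepsilon_r\right).$$

*Proof of Lemma 4.2.* Let $\omega=s-1/\zeta$. Then $\operatorname{Re}\omega\ge s/2$ and $g_s=g_\omega*g_{1/\zeta}$, so

$$P_s(\cdot,\zeta)=(\zeta/\pi)^{k/2}\,g_\omega*G(\cdot,\zeta).$$

Split $G$ into its restrictions to $\{|x|\le1/r\}$ and to the complement. By the contraction property and (4), the first part gives the first two terms of the bound. For the second part, observe that

$$\frac{|\omega|^2}{\operatorname{Re}\omega}\le2\Big(\sqrt s+\frac1{\sqrt s\,|\zeta|}\Big)^2\le8r^{2\kappa-2}.$$

Thus $|g_\omega(x)|\le s^{-k/2}\exp(-r^{2-2\kappa}|x|^2/8)$, whose integral over $|x|\ge1/(4r)$ is $s^{-k/2}\varepsilon_r$. Since $|G|\le r^{-d}$, this gives the last term. □

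*Proof of the inequality in Theorem 3.3.* By Lemma 4.1 and the identity $H^k\Lambda=r^{-\beta}$, it suffices to show that

$$J\le CH^{-k}\ln(1/r). \tag{6}$$

*High frequencies.* Let $\zeta=1+i\tau$ with $|\tau|\ge H$. Then $2\le s(\tau)|\zeta|^2\le4$ and $\operatorname{Re}(1/\zeta)=|\zeta|^{-2}$, so Lemma 4.2 applies. Moreover $|\zeta|^2e^{-\tau^2/\Lambda^2}\le C\Lambda^2$. By (5) with $a=1$, this range contributes to $J$ at most

$$C\left(H^{1-d}+\Lambda^2\eta^2\right)+\varepsilon_r\le CH^{-k}.$$

*Low frequencies.* Lemma 4.2 does not apply on the whole segment $I=\{1+i\tau:|\tau|\le H\}$, so we pass to a circle around it. The segment lies in the disc $\mathcal D=\{|\zeta-H^2|<H^2\}$, on whose boundary

$$\operatorname{Re}\zeta=|\zeta|^2/(2H^2). \tag{7}$$

Fix an integer $m\ge(d+k)/\kappa$. In particular $m\ge2\gamma$. Define

$$\Phi(\zeta)=\Big|\frac{\zeta}{1+\zeta}\Big|^m\max_{2\le sH^2\le4}\|P_s(\cdot,\zeta)\|_{3/4}.$$

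This function is continuous on $\overline{\mathcal D}$. It is subharmonic in $\mathcal D$, being a continuous supremum of norms of holomorphic Hilbert-valued functions.

Arc length on a chord is a Carleson measure. By Carleson's theorem [10, Chapter 9], $\int_I|F|^2\le C\int_{\partial\mathcal D}|F|^2$ for every $F$ in the Hardy space of exponent 2 on $\mathcal D$, with an absolute constant. Apply this to the function $F$ whose real part is the Poisson integral of $\Phi$ and which is real at the centre. Since $\Phi\le|F|$ and $\int_{\partial\mathcal D}|F|^2\le2\int_{\partial\mathcal D}\Phi^2$, we get

$$\int_I\Phi^2\,|d\zeta|\le C\int_{\partial\mathcal D}\Phi^2\,|d\zeta|.$$

On $I$ we have $2\le s(\tau)H^2\le4$ and $|\zeta/(1+\zeta)|\ge1/2$. So (6) will follow from

$$\int_{\partial\mathcal D}\Phi^2\,|d\zeta|\le C\ln(1/r). \tag{8}$$

We use repeatedly that the part of a circle inside a disc of radius $t$ has length at most $2\pi t$. Where $|\zeta|<r^\kappa$, the crude bound gives $\Phi\le r^{m\kappa}H^kr^{-d}\le1$, so this arc contributes $O(1)$. On the rest of the circle, Lemma 4.2 applies to every $s$ in the maximum, by (7) and because $r^\kappa/H=r^{1-\kappa}$.

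Divide this remaining part into the sets $\Gamma_\rho$ on which $\rho\le|\zeta|<2\rho$, where $\rho\le2H^2$ runs over integer powers of 2. On $\Gamma_\rho$ we have $a\le\operatorname{Re}\zeta<4a$ with $a=\rho^2/(2H^2)$. The subharmonic function $\|E(\cdot,\zeta)\|_1^2$ is at most its mean over the disc of centre $\zeta$ and radius $a/2$. By Fubini's theorem and (5),

$$\int_{\Gamma_\rho}\|E(\cdot,\zeta)\|_1^2\,|d\zeta|\le\frac Ca\int_{a/2}^{5a}\int_{\mathbb R}\|E(\cdot,a'+i\tau)\|_1^2\,d\tau\,da'\le C\eta^2a^{-\gamma}\le C\rho^{-2\gamma}.$$

The last step uses $\eta H^\gamma=1$, which is the reason for the choice of $H$. Lemma 4.2 now gives

$$\int_{\Gamma_\rho}\Phi^2\,|d\zeta|\le C\min(1,\rho)^{2m}\left(\rho^{k+1-d}+\rho^{k+2-2\gamma}+\varepsilon_r\right).$$

The terms with $\rho\le1$ have a bounded sum. There are $O(\ln(1/r))$ other terms, and each is bounded because $k+1\le d$ and $k+2<2\gamma$. This proves (8), and hence the inequality. □

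*Proof of Theorem 3.1 (i).* One of the closed sets $R_{\alpha,M}\cap L$ has an interior point in $L$. Translations and dilations do not change the masses, so after changing $M$ we may assume that $U\subset R_{\alpha,M}$.

For small $r$, the tube $T_r$ contains at least $cr^{-k}$ disjoint balls of radius $r$ centred in $U$. It is covered by at most $Cr^{-k}$ balls of radius $2r$ centred in $U$. Hence

$$cr^{d-k}\le\mu(T_r)\le Cr^{d-k}. \tag{9}$$

Consequently, for a small fixed $\theta>0$, the masses $p_i$ of the atoms in $T_r\setminus T_{\theta r}$ add up to at least $cr^{d-k}$. By Hölder's inequality and Theorem 3.3,

$$\sum p_i^q\ge\frac{(\sum p_i)^{2-q}}{(\sum p_i^2)^{1-q}}\ge c\,r^{(d-k)-(1-q)(d+\beta)}\,(\ln(1/r))^{q-1}.$$

The exponent of $r$ vanishes for $q=q_1$. Taking $r=\theta^j$ for all large $j$ and summing over these disjoint layers gives $S_{q_1}(\mu)\ge c\sum_j j^{q_1-1}=\infty$. □

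*Optimality of the exponent in Theorem 3.3.* The measure constructed in Section 5.1 satisfies $U\subset R_{\alpha,M}$ for some $M$. If the inequality held for it with some $\beta'>\beta$, the preceding argument would give $S_q(\mu)=\infty$ for $q=(k+\beta')/(d+\beta')>q_1$. This contradicts Theorem 3.1 (ii). □

*Proof of Corollary 3.4.* Normalize $\mu$ as in the proof of Theorem 3.1 (i). We have $\mathbb E\,Q_n=\sum_a[1-(1-\mu(\{a\}))^n]$, and

$$np-n^2p^2\le1-(1-p)^n\le(np)^q.$$

By (9) and Theorem 3.3,

$$\mathbb E\,Q_n\ge nr^{d-k}\left(c-Cnr^{d+\beta}\ln(1/r)\right).$$

Choosing $r^{d+\beta}=c'/(n\ln n)$ with $c'$ small gives the lower bound. The upper bound follows from $\mathbb E\,Q_n\le n^qS_q(\mu)$. □

*Proof of Theorem 3.2 (i).* Suppose that the measure $\sigma$ with masses $\mu(\{a\})^{q_0}$ is finite. Let $x\in R_{\alpha,M}$. By (2), $x$ is not an atom, and each atom in $B_\delta(x)$ has mass at most $2M\delta^{d+\alpha}$. For small $\delta$, therefore,

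$$\sigma(B_\delta(x))\ge(2M\delta^{d+\alpha})^{q_0-1}\mu(B_\delta(x))\ge c\delta^k.$$

The Vitali covering lemma gives $\mathcal H^k(R_{\alpha,M})\le C\sigma(\Omega)$ for every open $\Omega\supset R_{\alpha,M}$. Since $\sigma(R_{\alpha,M})=0$, outer regularity yields $\mathcal H^k(R_{\alpha,M})=0$ for all $M$. This contradicts the assumption. □

## 5. EXAMPLES

Both examples discretize the density $1+|y|^\alpha$, an analogue of the first example of [5]. Its integral over a ball of radius $\delta$ centred on $L$ is $V_d\delta^d+c_0\delta^{d+\alpha}$, with $c_0>0$.

Choose a smooth $\psi\ge0$ supported in $[1,16]$ such that $\sum_{j\in\mathbb Z}\psi(4^jv)=1$ for $v>0$. For $j\ge1$ put $r=2^{-j}$, and let $\lambda_j$ have density $\psi(4^j|y|^2)(1+|y|^\alpha)$. Its image under $z\mapsto(u/r,|y|^2/r^2)$ is $r^dw_j(v)\,du\,dv$, where

$$w_j(v)=\tfrac12(d-k)V_{d-k}\,\psi(v)\,(1+r^\alpha v^{\alpha/2})\,v^{(d-k)/2-1}.$$

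The function $w_j$ and each of its derivatives are bounded uniformly in $j$. For $x\in L$, the ball $B_\delta(x)$ is the preimage of $K(x/r,\delta/r)$, where

$$K(\xi,Y)=\{(u,v):v+|u-\xi|^2<Y^2\}.$$

Given a discrete measure $\sigma_j$ on $\mathbb R^k\times[1,16]$, define

$$D_j(\xi,Y)=\sigma_j(K(\xi,Y))-\int_{K(\xi,Y)}w_j(v)\,du\,dv,\qquad e_j(x)=\sup_{1\le Y\le1/r}\frac{|D_j(x/r,Y)|}{r^\alpha Y^{d+\alpha}}.$$

Note that $D_j(\xi,Y)=0$ for $0\le Y\le1$.

**Lemma 5.1.** Let $b>0$. Suppose that, for $j\ge j_0$, the measure $\sigma_j$ has mass at most $C$ and at most $Cj^C2^{jb}$ atoms above each unit cube of $\mathbb R^k$. Then there is a discrete probability measure $\mu$, with $S_q(\mu)<\infty$ for all $q>(k+b)/(d+b)$, which has positive density and index $\alpha$ at every $x\in U$ such that $\sum_je_j(x)<\infty$.

*Proof.* We may assume that such a point exists. Fix a unit vector $y_0\in\mathbb R^{d-k}$. Let $\nu_j$ be the image of $r^d\sigma_j$ under $(u,v)\mapsto(ru,r\sqrt v\,y_0)$, restricted to the cylinder $\{(u,y):|u|\le2\}$. It has mass at most $Cr^{d-k}$ and at most $Cj^Cr^{-k-b}$ atoms. By Hölder's inequality,

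$$S_q(\nu_j)\le Cj^Cr^{q(d-k)-(1-q)(k+b)}=Cj^Cr^{q(d+b)-(k+b)}.$$

Thus $\nu=\sum_{j\ge j_0}\nu_j$ is finite, and $S_q(\nu)<\infty$ in the stated range.

For $x\in U$ and $\delta\le2^{-j_0}$, only the layers with $2^{-j}<\delta$ meet $B_\delta(x)$. Comparing each $\nu_j$ with $\lambda_j$ gives

$$\left|\nu(B_\delta(x))-V_d\delta^d-c_0\delta^{d+\alpha}\right|\le\delta^{d+\alpha}\sum_{2^{-j}<\delta}e_j(x). \tag{10}$$

The right side is $o(\delta^{d+\alpha})$ when the series converges. Normalizing $\nu$ gives $\mu$. □

### 5.1. An example with an index at every point

We prove Theorem 3.1 (ii). The atoms are placed on widely spaced segments orthogonal to $L$. A sphere which crosses these segments transversally sees a quadrature rule for a smooth function. For a sphere which grazes them, we rely on cancellation between independent errors. The ingredients are jittered sampling [2] and unbiased random quadrature rules that are exact on polynomials, as in Haber [11].

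In this subsection put

$$\eta=j^{-3}r^\alpha,\qquad H=\eta^{-1/\gamma},\qquad \Lambda=\lceil\eta^{-1}H^{-k/2}\rceil.$$

Fix an integer $m\ge\gamma$, and let $\chi$ be the $m$-fold convolution power of the indicator of $[0,1]^k$. Its Fourier transform vanishes to order at least $m$ on $2\pi\mathbb Z^k\setminus\{0\}$. Poisson summation gives the classical spline identity

$$\sum_{l\in\mathbb Z^k}\chi(l+t)\,p(l+t)=\int\chi p \tag{11}$$

for all $t$ and all polynomials $p$ of degree less than $m$. In particular the integer translates of $\chi$ add up to 1.

Let $W(v)=\int_{-\infty}^vw_j$ and $A=W(16)$. For $n\in\mathbb Z^k$ take $t_n$ uniform on $[0,1]^k$ and $t_n'$ uniform on $(0,1)$, all independent. For $0\le i<\Lambda$, let $v_{n,i}$ be the least solution of $W(v)=A(i+t_n')/\Lambda$. Let $\sigma_{j,n}$ give mass

$$\frac{A\,\chi(l+t_n)}{H^k\Lambda}\quad\text{to the point}\quad\Big(\frac{n+l+t_n}{H},\ v_{n,i}\Big),\qquad l\in\mathbb Z^k,\quad 0\le i<\Lambda.$$

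The total mass of $\sigma_{j,n}$ is always $AH^{-k}$, and its mean is $\chi(Hu-n)w_j(v)\,du\,dv$.

Set $\sigma_j=\sum_n\sigma_{j,n}$. Above each unit cube it has bounded mass and $O(H^k\Lambda)=O(\eta^{-\beta/\alpha})$ atoms. So Lemma 5.1 applies with $b=\beta$, and it remains to control $e_j$.

Fix $\xi$ and $Y\ge1$. Then $D_j(\xi,Y)=\sum_nZ_n$, where the variables

$$Z_n=\sigma_{j,n}(K(\xi,Y))-\mathbb E\,\sigma_{j,n}(K(\xi,Y))$$

are independent and centred. Masses $A/\Lambda$ at the points $v_{n,i}$ reproduce $W$ with error at most $A/\Lambda$. The function $u\mapsto W(Y^2-|u-\xi|^2)$ is bounded and vanishes for $|u-\xi|\ge Y$, and its derivatives of order $m$ are $O(Y^m)$. Taylor's formula on the cube $(n+[0,m]^k)/H$, together with (11), gives

$$|Z_n|\le CH^{-k}\left(\Lambda^{-1}+\min(1,Y/H)^m\right).$$

Moreover $Z_n=0$ unless this cube meets the shell $\{Y^2-16\le|u-\xi|^2\le Y^2\}$. The shell lies within distance $16/Y$ of a sphere of radius $Y$, so it meets at most $CH^kY^{k-1}(Y^{-1}+H^{-1})$ cubes. Therefore

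$$\sum_n\|Z_n\|_\infty^2\le\begin{cases}C\eta^2Y^{k-2}+CH^{-2}(Y/H)^{2m+k-2}&\text{if }Y\le H,\\ CH^{-2}(Y/H)^{k-1}&\text{if }Y\ge H.\end{cases}$$

Now $k-1\le2(d+\alpha)\le2m+k-2$, and $H^{-2}(Y/H)^{2(d+\alpha)}=\eta^2Y^{2(d+\alpha)}$. In both cases the sum is thus at most $C\eta^2Y^{2(d+\alpha)}$. Hoeffding's inequality [12] yields

$$\mathbb P\left(|D_j(\xi,Y)|>j\eta Y^{d+\alpha}\right)\le2e^{-cj^2}.$$

Take a grid of mesh $\eta$ in $\{|\xi|\le2/r,\ 0\le Y\le2/r\}$. It has at most $2^{Cj}$ points. For all large $j$ we can therefore fix a realization with $|D_j|\le j\eta Y^{d+\alpha}$ on the whole grid.

Let now $|\xi|\le1/r$ and $1\le Y\le1/r$. By (3), within $\{v\ge0\}$ the set $K(\xi,Y)$ lies between two grid sets whose radii differ from $Y$ by $O(\eta)$. The integral of $w_j$ over $K(\xi,Y)$ does not depend on $\xi$, and its derivative in $Y$ is $O(Y^{k+1})=O(Y^d)$. It follows that $|D_j(\xi,Y)|\le Cj\eta Y^{d+\alpha}$.

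Hence $e_j\le Cj^{-2}$ on all of $U$, and Lemma 5.1 proves Theorem 3.1 (ii). Since (10) is uniform on $U$, we also have $U\subset R_{\alpha,M}$ for some $M$. □

### 5.2. An example with an index at almost every point

We prove Theorem 3.2 (ii). The next lemma is a smooth weighted form of the lattice estimates in [9].

**Lemma 5.2.** Let $\phi\ge0$ be smooth and compactly supported in $\mathbb R^{k+1}$, let $N\ge2$ be an integer, and let $O$ be a uniformly distributed orthogonal matrix. Let $\varpi$ give mass $\phi(p)/N$ to each $p\in N^{-1/(k+1)}O\mathbb Z^{k+1}$. Then, for every unit vector $\theta$,

$$\mathbb E\sup_t\Big|\varpi(\{p\cdot\theta<t\})-\int_{p\cdot\theta<t}\phi\Big|\le C\,\frac{\ln N}N.$$

The constant depends only on $k$ and on bounds for the support and for finitely many derivatives of $\phi$.

*Proof.* Project both measures on the direction $\theta$. The projections lie in a fixed interval, which we embed in a circle of fixed length $T$. The second projection has a bounded density.

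The indicator of an arc lies between two trigonometric polynomials of degree at most $N$, each within $O(1/N)$ of it in $L^1$ (Selberg's polynomials [14, Chapter 1]). Their $l$-th coefficients are therefore $O(1/(1+|l|))$. Integrating them against both projections and using Poisson summation bounds the supremum by

$$\frac CN+C\sum_{|l|\le N}\frac1{1+|l|}\sum_{h\in\mathbb Z^{k+1}\setminus\{0\}}\left|\hat\phi\left(\tau_l\theta+2\pi N^{1/(k+1)}Oh\right)\right|,\qquad\tau_l=\frac{2\pi l}T.$$

The vector $2\pi N^{1/(k+1)}Oh$ is uniform on the sphere of radius $\rho_h=2\pi N^{1/(k+1)}|h|$. Since $|\hat\phi(p)|\le C(1+|p|)^{-k-5}$, the corresponding term $|\hat\phi|$ has mean at most

$$C\rho_h^{-k}\left(1+\big||\tau_l|-\rho_h\big|\right)^{-4}.$$

Its weighted sum over $l$ is $O(\rho_h^{-k-1})$ for every $h$, and $O(\rho_h^{-k-3})$ when $\rho_h>2\tau_N$. Summing over $h$ gives $O(N^{-1}\ln N)$. □

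Let now $\chi\ge0$ be a smooth compactly supported function on $\mathbb R^k$ whose integer translates add up to 1 (take $\chi=1$ if $k=0$). For $n\in\mathbb Z^k$, the map

$$\Psi_n(u,v)=(u-n,\ v+|u-n|^2)$$

preserves volume. It carries the density $\chi(u-n)w_j(v)$ to $\phi(p',p'')=\chi(p')w_j(p''-|p'|^2)$. It carries $K(\xi,Y)$ to the half-space

$$\{p''-2p'\cdot(\xi-n)<Y^2-|\xi-n|^2\},$$

whose normal does not depend on $Y$.

Take $\varpi$ from Lemma 5.2 with $N=\lceil j^32^{j\alpha}\rceil$, and let $\sigma_j$ be the sum of its images under the maps $\Psi_n^{-1}$. Above each unit cube, $\sigma_j$ has bounded mass and $O(N)$ atoms. So Lemma 5.1 applies with $b=\alpha$.

Let $\Delta_n(\xi)$ be the supremum in Lemma 5.2 for the normal above. For $Y\ge1$, only indices with $|n-\xi|\le CY$ contribute to $D_j(\xi,Y)$. Hence

$$\sup_{Y\ge1}\frac{|D_j(\xi,Y)|}{Y^{d+\alpha}}\le C\sum_n\frac{\Delta_n(\xi)}{(1+|n-\xi|)^{d+\alpha}}.$$

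Since $d+\alpha>k$, Lemma 5.2 gives $\mathbb E\,e_j(x)\le Cr^{-\alpha}N^{-1}\ln N\le Cj^{-2}$ for every $x\in U$. For each $j$, choose a matrix $O$ for which $\int_Ue_j\,d\mathcal H^k\le Cj^{-2}$. Then $\sum_je_j<\infty$ almost everywhere on $U$, and Lemma 5.1 proves Theorem 3.2 (ii). □
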